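\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pat}{\mathfrak{p}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\bd}{bd}

\title{A short proof of pattern convergence for convex non-differentiable regularizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasso, Elastic Net, Generalized Lasso and SLOPE produce estimates with exact zeros or ties, and convergence in distribution does not control the probabilities of such patterns. For a fixed number of regressors and a penalty of order $\sqrt n$, Hejn\'y, Wallin, Bogdan and Kos showed that the law of the rescaled estimation error nevertheless converges on every convex set, so that its pattern converges as well. We give a short, self-contained proof of this theorem. With probability tending to one, the finite-sample error solves the limiting optimization problem exactly, for a slightly shifted noise vector. The theorem then follows from Slutsky's lemma and the portmanteau theorem, applied to one fixed set. No argmin theorem, convergence of sets or coupling is needed. The same argument gives the limiting probability of pattern recovery, allows the rescaled penalty to vary with $n$, and shows that the convergence is uniform over convex sets.
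\end{abstract}

\section{Introduction}

Suppose that a response $y\in\R^n$ follows the linear model $y=X\beta^0+\varepsilon$, with an $n\times p$ design $X$ and noise $\varepsilon$, and that $\beta^0$ is estimated by
\begin{equation}\label{estimator}
\hat\beta_n=\argmin_{\beta\in\R^p}\ \frac12\|y-X\beta\|^2+\sqrt n\,f(\beta).
\end{equation}
Lasso, Elastic Net, Generalized Lasso and SLOPE all arise from penalties
\begin{equation}\label{penalty}
f(x)=\max_{1\le i\le k}\langle v_i,x\rangle+g(x),
\end{equation}
where $v_1,\dots,v_k\in\R^p$ and $g:\R^p\to\R$ is convex and continuously differentiable. The zeros and clusters that such a penalty can create are recorded by the \emph{pattern}
\[
I(x)=I_f(x):=\argmax_{1\le i\le k}\langle v_i,x\rangle\subset\{1,\dots,k\},
\]
see \cite{GSST,HWBK}. For Lasso, knowing $I(x)$ amounts to knowing the sign vector of $x$.

Let $p$ be fixed and $n\to\infty$. The argument of Knight and Fu \cite{KF} shows that the error $\hat u_n=\sqrt n(\hat\beta_n-\beta^0)$ converges in distribution to the minimizer $\hat u$ of a random convex function. The limit typically puts positive mass on the points where $I$ is discontinuous, so the following property, introduced in \cite{HWBK}, is not an automatic consequence.

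\begin{definition}
The sequence $\hat u_n$ converges to $\hat u$ \emph{weakly in $f$-pattern} if, for each $\pat\subset\{1,\dots,k\}$, we have $\PP[I_f(\hat u_n)=\pat]\to\PP[I_f(\hat u)=\pat]$.
\end{definition}

For Lasso, the limiting probabilities of the sign vectors of $\hat\beta_n$ were obtained by Bach \cite{Bach08,Bach09}, with rates, under stronger assumptions on the data. For SLOPE, the limiting probability of the true pattern is computed in \cite{SLOPE}. The general result is due to Hejn\'y, Wallin, Bogdan and Kos \cite[Theorem 3.3]{HWBK}: for every penalty \eqref{penalty} and every convex set $\K$, one has $\PP[\hat u_n\in\K]\to\PP[\hat u\in\K]$. Their proof starts from weak convergence, obtained by an argmin theorem. It truncates and partitions $\K$, translates each piece into an event for the noise, and passes to the limit with two lemmas on Hausdorff convergence of convex sets. A second proof of pattern convergence, designed for general loss functions, appears in \cite{HWB}. It combines the argmin theorem with a Skorokhod coupling and a perturbation estimate in the relative interior of the subdifferential.

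The contribution of this paper is a shorter proof of the full statement on convex sets (Theorem~\ref{main}). Write $\hat u=T(W)$, where $W$ is the limiting Gaussian noise and $T$ is the deterministic solution map of the limiting problem. We observe that, with probability tending to one,
\begin{equation}\label{idea}
\hat u_n=T(Z_n),\qquad\text{where } Z_n\overset{d}{\longrightarrow}W.
\end{equation}
All approximation errors sit inside the argument of $T$. It is therefore enough to see that the single set $T^{-1}(\K)$ has a boundary of measure zero, and this holds because it is a finite union of convex sets. Weak convergence and the probability of pattern recovery become consequences (Corollary~\ref{recovery}). We also obtain a version that is uniform in $\K$ and allows $f$ to vary with $n$ (Corollary~\ref{uniform}).

The ingredients have precedents. Describing an event for the estimator by a region for the noise is familiar for Lasso \cite{LSST,ES}, and our splitting of $\K$ into convex pieces is adapted from \cite{HWBK}. Moving an approximation error to the right-hand side of an optimality condition is a classical device for generalized equations \cite{Robinson}. Related methods give limit laws in \cite{KR} and confidence regions for Lasso in \cite{LLYZ}. Our point is that this device, in the form \eqref{idea}, replaces the limiting arguments of \cite{HWBK,HWB} for the estimator \eqref{estimator}.

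\section{Optimality conditions for the standard loss}\label{setting}

We work under the assumptions of \cite{HWBK}. The rows of $X$ are i.i.d.\ and centered, with positive definite covariance matrix $C$. The entries of $\varepsilon$ are i.i.d., centered and independent of $X$, with variance $\sigma^2\in(0,\infty)$.\footnote{Positivity of $\sigma$ is implicit in \cite{HWBK}, whose proof uses a density for $W$.} The law of large numbers and the central limit theorem give
\begin{equation}\label{clt}
C_n:=\frac{X^TX}{n}\overset{\PP}{\longrightarrow}C,\qquad
W_n:=\frac{X^T\varepsilon}{\sqrt n}\overset{d}{\longrightarrow}W\sim\mathcal N(0,\sigma^2C).
\end{equation}
When $C_n$ is invertible, the minimizer \eqref{estimator} is unique and continuous in the data. The opposite event has vanishing probability, so the value of $\hat\beta_n$ there is immaterial; we take it to be $0$.

For non-empty $\pat\subset\{1,\dots,k\}$, let $F_\pat=\con\{v_i:i\in\pat\}$ be the convex hull of the corresponding vectors. The textbook rule for differentiating a finite maximum \cite[Exercise 8.31]{RW} gives the subdifferential and the directional derivative of \eqref{penalty}:
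\begin{equation}\label{calculus}
\partial f(x)=\nabla g(x)+F_{I(x)},\qquad
f'(x;u)=\max_{i\in I(x)}\langle v_i,u\rangle+\langle\nabla g(x),u\rangle .
\end{equation}
Since $X^T(y-X\hat\beta_n)=\sqrt n(W_n-C_n\hat u_n)$, the optimality condition for \eqref{estimator} is $W_n-C_n\hat u_n\in\partial f(\hat\beta_n)$. Thus, whenever $C_n$ is invertible,
\begin{equation}\label{kktn}
W_n\in C_n\hat u_n+\nabla g(\hat\beta_n)+F_{I(\hat\beta_n)}.
\end{equation}

The asymptotic error is $\hat u:=T(W)$, where
\[
T(w):=\argmin_{u\in\R^p}\ \frac12u^TCu-u^Tw+f'(\beta^0;u),\qquad w\in\R^p.
\]
The minimizer exists and is unique by strong convexity. By \eqref{calculus}, the function $f'(\beta^0;\cdot)$ is again of the form \eqref{penalty}. Its pattern is the \emph{limiting pattern}
\[
I_{\beta^0}(u):=\argmax_{i\in I(\beta^0)}\langle v_i,u\rangle,
\]
and so the optimality condition for $T$ reads
\begin{equation}\label{kkt}
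T(w)=u\iff w\in Cu+\nabla g(\beta^0)+F_{I_{\beta^0}(u)}.
\end{equation}

\section{Pattern and Solution map}

\subsection{Weak pattern convergence}

Besides \eqref{clt}, \eqref{kktn} and \eqref{kkt}, we use the standard fact that the boundary of a convex subset of $\R^p$ has Lebesgue measure zero. Its proof is recalled in Appendix~\ref{appendix}.

\begin{theorem}[{\cite[Theorem 3.3]{HWBK}}]\label{main}
Let $f$ be of the form \eqref{penalty}. In the setting of Section~\ref{setting},
\[
\PP[\hat u_n\in\K]\longrightarrow\PP[\hat u\in\K]
\]
for every convex set\footnote{A convex set need not be Borel. In that case $\PP$ may be read as either inner or outer probability; the proof covers both.} $\K\subset\R^p$. Consequently, $\hat u_n$ converges to $\hat u$ weakly in $\tilde f$-pattern for every penalty $\tilde f$ of the form \eqref{penalty}, including $\tilde f=f$.
\end{theorem}

\begin{proof}
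\emph{Step 1: the error is bounded in probability.} Fix $v_0\in\partial f(\beta^0)$. For invertible $C_n$ we have $W_n-C_n\hat u_n\in\partial f(\hat\beta_n)$. Adding the subgradient inequalities at $\beta^0$ and $\hat\beta_n$ gives $\langle W_n-C_n\hat u_n-v_0,\hat u_n\rangle\ge0$, whence
\[
\lambda_{\min}(C_n)\,\|\hat u_n\|\le\|W_n-v_0\|.
\]
By \eqref{clt}, $\hat u_n=O_\PP(1)$, and therefore $\hat\beta_n\to\beta^0$ in probability.

\smallskip
\emph{Step 2: the error solves the limiting problem.} Put
\[
Z_n:=W_n+(C-C_n)\hat u_n+\nabla g(\beta^0)-\nabla g(\hat\beta_n).
\]
Step 1 and the continuity of $\nabla g$ give $Z_n=W_n+o_\PP(1)$, so $Z_n\overset{d}{\to}W$ by Slutsky's lemma.

An index that is not maximal at $\beta^0$ is not maximal nearby, and the indices in $I(\beta^0)$ share the same value of $\langle v_i,\beta^0\rangle$. Hence $I(x)=I_{\beta^0}(x-\beta^0)$ for all $x$ near $\beta^0$. As $I_{\beta^0}$ is invariant under positive scaling, the event
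\[
E_n:=\{C_n\text{ is invertible and }I(\hat\beta_n)=I_{\beta^0}(\hat u_n)\}
\]
has probability tending to one. On $E_n$, condition \eqref{kktn} becomes $Z_n\in C\hat u_n+\nabla g(\beta^0)+F_{I_{\beta^0}(\hat u_n)}$. By \eqref{kkt}, this says that
\begin{equation}\label{identity}
\hat u_n=T(Z_n)\quad\text{on }E_n.
\end{equation}

\emph{Step 3: the set $B:=T^{-1}(\K)$ has a null boundary.} For non-empty $\pat\subset I(\beta^0)$, the set $R_\pat:=\{u:I_{\beta^0}(u)=\pat\}$ is defined by linear equations and strict linear inequalities, so it is convex. These sets partition $\R^p$, and \eqref{kkt} gives
\begin{equation}\label{union}
B=\bigcup_{\emptyset\ne\pat\subset I(\beta^0)}\Big(C(\K\cap R_\pat)+\nabla g(\beta^0)+F_\pat\Big).
\end{equation}
This is a finite union of convex sets. Its boundary lies in the union of their boundaries, and so has Lebesgue measure zero. By \eqref{identity},
\[
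\PP[Z_n\in B^\circ]-\PP[E_n^c]\ \le\ \PP[\hat u_n\in\K]\ \le\ \PP[Z_n\in\overline B]+\PP[E_n^c].
\]
Since $W$ has a density, the portmanteau theorem shows that both bounds converge to $\PP[W\in B]=\PP[\hat u\in\K]$.

For the last assertion take $\K=\{u:I_{\tilde f}(u)=\pat\}$, which is convex for the same reason as $R_\pat$.
\end{proof}

\begin{remark}\label{general}
The regression model entered only through \eqref{clt} and \eqref{kktn}, and the only property of $W$ that we used is that it has a Lebesgue density.
\end{remark}

\subsection{Pattern recovery}

We next deduce weak convergence, the limit law of the pattern of $\hat\beta_n$, and the recovery formula; compare Theorem 2.1, Corollary 3.4 and Theorem 3.5 of \cite{HWBK}. The \emph{pattern space} of $\beta^0$ is the subspace
\[
U:=R_{I(\beta^0)}=\{v_i-v_j:i,j\in I(\beta^0)\}^\perp .
\]
Let $P$ be the orthogonal projection onto $C^{1/2}U$, and put $Q=C^{1/2}(\mathbb I-P)C^{-1/2}$.

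\begin{corollary}\label{recovery}
We have $\hat u_n\overset{d}{\to}\hat u$, and $\PP[I(\hat\beta_n)=\pat]\to\PP[I_{\beta^0}(\hat u)=\pat]$ for every pattern $\pat$. Moreover, for any $v_0\in\partial f(\beta^0)$,
\[
\PP[I(\hat\beta_n)=I(\beta^0)]\longrightarrow\PP[\hat u\in U]=\PP\big[v_0+Q(W-v_0)\in\partial f(\beta^0)\big].
\]
\end{corollary}

\begin{proof}
Translated orthants are convex, so by Theorem~\ref{main} the distribution functions of $\hat u_n$ converge everywhere to that of $\hat u$. The second claim is Theorem~\ref{main} for $\K=\{u:I_{\beta^0}(u)=\pat\}$, because $I(\hat\beta_n)=I_{\beta^0}(\hat u_n)$ on $E_n$.

Now take $\pat=I(\beta^0)$. By \eqref{kkt}, $\hat u\in U$ if and only if $W-v_0\in CU+(\partial f(\beta^0)-v_0)$. The matrix $Q$ is the projection with kernel $CU$ and range $U^\perp$, and $\partial f(\beta^0)-v_0\subset U^\perp$. The condition is therefore equivalent to $Q(W-v_0)\in\partial f(\beta^0)-v_0$.
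\end{proof}

\subsection{Varying penalties and uniform convergence}

The argument yields somewhat more than Theorem~\ref{main}. For the uniform statement below, and nowhere else, we use a theorem of Ranga Rao \cite{Rao}: if $Z_n\overset{d}{\to}W$ in $\R^p$ and $W$ has a Lebesgue density, then
\begin{equation}\label{rao}
\Delta_n:=\sup\big\{\,|\PP[Z_n\in D]-\PP[W\in D]|:D\text{ convex and Borel}\,\big\}\longrightarrow0 .
\end{equation}

\begin{corollary}\label{uniform}
Replace $f$ in \eqref{estimator} by a convex function $f+\rho_n$, where $\rho_n$ is Lipschitz with constant $c_n\to0$. Then Theorem~\ref{main} and Corollary~\ref{recovery} remain valid, with the same $\hat u$ and $I=I_f$. Furthermore,
\[
\sup\big\{\,|\PP[\hat u_n\in\K]-\PP[\hat u\in\K]|:\K\text{ convex and Borel}\,\big\}\longrightarrow0 .
\]
\end{corollary}

\begin{proof}
For all $x$ and $u$ we have $(f+\rho_n)'(x;u)\le f'(x;u)+c_n\|u\|$. The directional derivative of a finite convex function is the support function of its subdifferential, which is compact and convex \cite[Theorem 23.4]{Rock}. Hence
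\[
\partial(f+\rho_n)(x)\subset\partial f(x)+\{z:\|z\|\le c_n\}.
\]
It follows that, for invertible $C_n$, the vector $W_n$ lies within distance $c_n$ of the polytope on the right of \eqref{kktn}. On this event, replace $W_n$ by the nearest point of that polytope. Then \eqref{clt} and \eqref{kktn} both hold, and the preceding proofs apply by Remark~\ref{general}.

For the uniform statement, the argument of Step 1 applied to $f'(\beta^0;\cdot)$ gives $\lambda_{\min}(C)\|T(w)-T(w')\|\le\|w-w'\|$, so $T$ is continuous. The convex sets in \eqref{union} are the preimages $T^{-1}(\K\cap R_\pat)$. They are thus disjoint and Borel, and there are at most $2^k$ of them. By \eqref{identity}, the supremum is at most $\PP[E_n^c]+2^k\Delta_n$, which tends to zero by \eqref{rao}.
\end{proof}

\section{Examples}

\subsection{Lasso and SLOPE}

\begin{example}
Let $p=1$, $\beta^0=0$ and $f(x)=\lambda|x|$ with $\lambda>0$. Then $T(w)=C^{-1}\operatorname{sgn}(w)(|w|-\lambda)_+$. The limit $\hat u$ has an atom at $0$, so the portmanteau theorem does not determine the limit of $\PP[\hat u_n=0]$ from $\hat u_n\overset{d}{\to}\hat u$. However, the preimage $T^{-1}(\{0\})=[-\lambda,\lambda]$ is a continuity set for $W$, and \eqref{identity} gives $\PP[\hat u_n=0]\to\PP[|W|\le\lambda]$.
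\end{example}

\begin{example}
Let $|x|_{\downarrow}$ be the vector of absolute values of $x$ in non-increasing order. The SLOPE penalty is $J_\lambda(x)=\langle\lambda,|x|_\downarrow\rangle$, where $\lambda_1\ge\dots\ge\lambda_p\ge0$. It has the form \eqref{penalty}, with the signed permutations of $\lambda$ as the vectors $v_i$. Suppose that the penalty term in \eqref{estimator} is $J_{\lambda^n}$, with $\lambda^n/\sqrt n\to\lambda$. The map $x\mapsto|x|_\downarrow$ is $1$-Lipschitz, so Corollary~\ref{uniform} applies with $f=J_\lambda$ and $c_n=\|\lambda^n/\sqrt n-\lambda\|$. Ties and zeros in $\lambda$ need no separate treatment.
\end{example}

\subsection{A non-polyhedral penalty}

The finiteness of the union \eqref{union} matters: the representation \eqref{idea} alone does not imply convergence on convex sets.

\begin{example}
Let $p=3$, $\beta^0=0$ and $f(x)=\max\{x_3,(x_1^2+x_2^2)^{1/2}\}$. Let all entries of $X$ and $\varepsilon$ be independent symmetric signs, so that $C=\mathbb I$. By homogeneity, $f'(0;\cdot)=f$ and $\partial f(\hat\beta_n)=\partial f(\hat u_n)$. Hence \eqref{idea} still holds, with $Z_n=W_n+(C-C_n)\hat u_n$.

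Let $L$ be the cone $\{x:x_3\ge(x_1^2+x_2^2)^{1/2}\}$. Let $\K$ consist of its interior, its apex, and those boundary rays that contain a non-zero atom of some $\hat u_n$. Each $\hat u_n$ takes finitely many values, so there are countably many such rays, and $\PP[\hat u_n\in\K]=\PP[\hat u_n\in L]$ for all $n$. The set $\K$ is convex, because an open segment between two points of $L$ that are not on a common ray lies in the interior of $L$.

On the other hand, $T(w)=u$ means that $w\in u+\partial f(u)$. The preimage under $T$ of the open ray through $(\cos\theta,\sin\theta,1)$ is therefore the planar half-strip
\[
\big\{\big((r+t)\cos\theta,\ (r+t)\sin\theta,\ r+1-t\big):r>0,\ 0\le t\le1\big\}.
\]
Each half-strip is a null set, but their union over $\theta$ is a solid of revolution with positive volume. Thus $\PP[\hat u\in\K]<\PP[\hat u\in L]$, and convergence fails on at least one of the convex sets $\K$ and $L$.
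\end{example}

\section{Discussion}

Our proof and that of \cite{HWBK} both use the optimality conditions and a finite partition into convex cells. They differ in where the dependence on $n$ is placed. In \cite{HWBK} it is placed in the sets, which have the form $C_n\K'+\partial f(\beta^0+u/\sqrt n)$ for a bounded piece $\K'$ of $\K$. This is what calls for truncation, for Hausdorff convergence of subdifferentials, and for a portmanteau lemma for moving sets. It also requires care, because these sets are random and depend on the same data as $W_n$, and because $\nabla g$ need not be constant on a cell. In \eqref{identity} all of this is absorbed into $Z_n$, where Slutsky's lemma applies regardless of any dependence. Only tightness is needed beforehand, so one inequality replaces the argmin theorem.

We also partition by $I_{\beta^0}(u)$, whereas \cite{HWBK} partitions by $I(u)$. This makes the subdifferential of $f'(\beta^0;\cdot)$ constant on each cell for every penalty \eqref{penalty},\footnote{In general $I(u)$ does not determine $I_{\beta^0}(u)$. For $f=\|\cdot\|_\infty$ and $\beta^0=(1,1,0)$, the vectors $(1,0,2)$ and $(0,1,2)$ have the same pattern but different limiting patterns.} and it gives the limit law of $I(\hat\beta_n)$ without a Skorokhod representation.

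We have treated only the quadratic loss. The results of \cite{HWB} for other losses, including the non-differentiable quantile loss, are not reproved here.

\appendix
\section{Appendix}\label{appendix}

\subsection{Boundary of a convex set}

We recall the usual dilation argument showing that the boundary $\bd D$ of a convex set $D\subset\R^p$ is Lebesgue null.

\begin{proof}
If $D$ has empty interior, then $\overline D$ lies in a hyperplane. Otherwise, translate $D$ so that $0\in D^\circ$. Convexity gives $t\overline D\subset D^\circ$ for $0<t<1$, so the closed sets $t\bd D$, $0<t\le1$, are pairwise disjoint. Uncountably many disjoint sets cannot all have positive Lebesgue measure. Hence one of these dilates is null, and so is $\bd D$.
\end{proof}

\end{document}
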